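\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\D}{\Delta}

\title{The Maximum-Degree Bound for Pliable Index Coding via a Single Exchange Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In pliable index coding (PICOD), a server broadcasts to clients that each lack some of its messages, and every client must learn one message that it lacks. Tulasi Sowjanya, Subramanian and Krishnan proved that $\D$ transmissions suffice, over every finite field, if no message is lacked by more than $\D$ clients. We give a simpler proof, which needs no induction, independent sets or greedy coloring. Each client chooses a message that it lacks, so that as many pairs of clients as possible agree. The $k$th transmission is the sum of the messages chosen exactly $k$ times, and one exchange shows that every client can decode. The same exchange gives a deterministic polynomial-time construction. For completeness, we also include a direct proof of the accompanying lower bound in terms of the nesting number.
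\end{abstract}

\section{Introduction}
\emph{Pliable index coding} (PICOD) was proposed by Brahma and Fragouli \cite{BF} as a relaxation of the index coding problem of Birk and Kol \cite{BK}. A server holds $m$ messages, and each of $n$ clients already knows some of them. The remaining messages form the client's \emph{request-set}, and any one of them will satisfy it. The aim is to satisfy all clients with few broadcast transmissions. Finding the minimum is NP-hard \cite{BF}, but Song and Fragouli \cite{SF} showed how to achieve $\mc{O}(\log^2 n)$ transmissions in polynomial time. Lower bounds were obtained in \cite{LT,OVK} from the acyclic subgraph bound for index coding \cite{NTZ}.

Krishnan, Mathew and Kalyanasundaram \cite{KMK} viewed the request-sets as the edges of a hypergraph $\ch$, and turned conflict-free colorings of $\ch$ into PICOD schemes with one transmission per color. In this model, Tulasi Sowjanya, Subramanian and Krishnan \cite{TSK} proved that the optimal length over any finite field is at most the maximum degree $\D(\ch)$, and gave a polynomial-time algorithm meeting this bound. Their proof is an induction that removes one independent set at a time. The result is close to an earlier theorem of Pach and Tardos \cite{PT}, by which $\D(\ch)+1$ colors suffice for a conflict-free coloring. That theorem has a greedy proof \cite{PT} and a short inductive proof due to Axenovich and Rollin \cite{AR}. Both approaches can be adjusted to give $\D(\ch)$ transmissions, and they are the simplest earlier arguments known to us.

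In this note we prove the bound of \cite{TSK}, for all hypergraphs with non-empty edges and all finite fields, from one extremal choice. Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} gives the proof, derives an algorithm within the time bound stated in \cite{TSK}, and compares the argument with the earlier ones. Section~\ref{sec:lower} proves the nesting-number converse of \cite{TSK} directly, by a standard argument, and Section~\ref{sec:discussion} concludes. None of our proofs relies on a cited result.

The ingredients of the main proof have precedents. The quantity we maximize is an instance of Rosenthal's potential for congestion games \cite{Ros}, and the exchange step is the usual one for such potentials. When all edges have size two, the combinatorial fact we obtain is that a graph can be oriented so that adjacent vertices have different in-degrees, which is due to Borowiecki, Grytczuk and Pil\'sniak \cite{BGP}. Our contribution is the observation that this exchange, applied to a hypergraph, proves the whole PICOD bound. We have not seen this proof elsewhere.

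\textit{Notation and definitions:} We write $[m]=\{1,\dots,m\}$, and $\mathbb{F}_q$ for the field with $q$ elements. A hypergraph $\ch$ on the vertex set $[m]$ is given by a family $\mc{E}$ of subsets of $[m]$, its edges. The largest number of edges through one vertex is denoted by $\D(\ch)$. A vertex coloring is \emph{conflict-free} if in every edge some color occurs exactly once.

\section{The PICOD model and its hypergraph}
\label{sec:model}
The server holds messages $b_1,\dots,b_m\in\mathbb{F}_q$. A client is identified with its request-set, a non-empty set $R\subseteq[m]$, and has the messages $b_j$ with $j\notin R$ as \emph{side-information}. The \emph{PICOD hypergraph} $\ch$ has vertex set $[m]$, and its edge set $\mc{E}$ consists of the $n\geq1$ request-sets.

A \emph{PICOD scheme of length $\ell$} is an encoding map $\mathbb{F}_q^m\to\mathbb{F}_q^\ell$, not necessarily linear, together with a \emph{decoding choice} $d(R)\in R$ for each client $R$. Whatever the values of the messages, client $R$ must be able to compute $b_{d(R)}$ from the $\ell$ transmitted symbols and its side-information. The least possible length is $\beta_q(\ch)$, and $\beta(\ch)=\min_q\beta_q(\ch)$.

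\section{An exchange approach to constructing PICOD schemes}
\label{sec:upper}
We first prove the upper bound, and then read an algorithm off the proof.

\subsection{A short proof of the upper bound}

\begin{theorem}[{\cite[Theorem 1]{TSK}}]
\label{thm:upper}
For every PICOD hypergraph $\ch$ and every prime power $q$, we have $\beta_q(\ch)\leq\D(\ch)$.
\end{theorem}

\begin{proof}
Let each client choose an element of its request-set, so that the number of pairs of clients with the same choice is as large as possible. For $k=1,\dots,\D(\ch)$, transmit
\begin{equation}
\label{eq:code}
x_k=\sum_{v\text{ chosen by exactly }k\text{ clients}} b_v .
\end{equation}
Suppose that client $R$ chose $v$, and that $v$ was chosen by $k$ clients in all, so $1\leq k\leq\D(\ch)$. No other $u\in R$ was chosen by exactly $k$ clients, since switching $R$ from $v$ to $u$ would then destroy $k-1$ agreeing pairs and create $k$. Hence $R$ knows every summand of $x_k$ except $b_v$, and obtains $b_v$ by subtraction.
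\end{proof}

\begin{example}
\label{ex:tree}
Let the request-sets be $\{1,2,3,4\}$, $\{1,2\}$, $\{3,4\}$, $\{1\}$, $\{2\}$, $\{3\}$ and $\{4\}$, so that $\D(\ch)=3$. The respective choices $1,1,3,1,2,3,4$ give four agreeing pairs, which is the maximum. The transmissions are $x_1=b_2+b_4$, $x_2=b_3$ and $x_3=b_1$.
\end{example}

\subsection{A polynomial-time scheme that meets the bound in Theorem~\ref{thm:upper}}
The proof uses maximality only to rule out one kind of switch. It is therefore enough to perform such switches until none remains, as in Algorithm~\ref{alg}. There $w(v)$ denotes the number of clients whose current choice is $v$.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{A PICOD hypergraph $\ch$.}
Pick any $d(R)\in R$ for each client $R$.\;
\While{some client $R$ has an element $u\neq d(R)$ with $w(u)=w(d(R))$}{
  $d(R)\gets u$.\;
}
Transmit $x_k=\sum_{v:\,w(v)=k}b_v$ for $k=1,\dots,\D(\ch)$.\;
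\caption{A PICOD scheme of length $\D(\ch)$ by switching choices}
\label{alg}
\end{algorithm}

Every switch raises the number of agreeing pairs by one. A client agrees with at most $\D(\ch)-1$ others, so there are at most $n(\D(\ch)-1)/2$ switches. When the loop ends, $b_{d(R)}$ is the only summand of $x_{w(d(R))}$ unknown to $R$, so every client is satisfied.

\begin{remark}
The final $w$ is a conflict-free coloring of $\ch$ with colors in $\{0,1,\dots,\D(\ch)\}$. If it takes $s$ distinct values, then $0+1+\dots+(s-1)\leq\sum_v w(v)=n$. This recovers two bounds of Pach and Tardos \cite{PT} at once, namely $s\leq\D(\ch)+1$ and $s\leq\frac12+\sqrt{2n+\frac14}$.
\end{remark}

\subsubsection*{Running time of Algorithm~\ref{alg}}
Store the counts $w(v)$. For each ordered pair $(v,u)$ of distinct vertices, also store a doubly linked list of the clients $R$ with $d(R)=v$ and $u\in R$, and let each client keep pointers to its entries. This takes $\mc{O}(m^2+mn)$ steps to set up. The test in line~2 asks for a pair with $w(u)=w(v)$ and a non-empty list, and takes $\mc{O}(m^2)$ steps. A switch changes two counts and $\mc{O}(m)$ list entries. The total is $\mc{O}(\D(\ch)m^2n)$, which is the bound stated in \cite{TSK}. We claim no gain in speed.

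\subsubsection*{Comparison with known proofs}
We know of two earlier routes to Theorem~\ref{thm:upper}.

The first is induction on $\D(\ch)$. One takes a maximal set of vertices no two of which share an edge, either among the vertices of maximum degree \cite{TSK} or among all vertices \cite{AR}. One checks that its sum satisfies the edges that meet it, and deletes those edges. One then shows that the maximum degree has dropped, and appends a scheme for the smaller hypergraph.

The second is greedy coloring, in the style of \cite{PT}. One orders the vertices and colors them in turn, never repeating within an edge the color of its first vertex. Counting forbidden colors gives $\D(\ch)+1$. To save the last color, one leaves out the vertices that come first in no edge, and notes that every other vertex has at most $\D(\ch)-1$ forbidden colors.

These arguments are also short. However, each builds the code in stages, carries a hypothesis from stage to stage, and needs a separate argument to bound the number of stages or colors. The proof of Theorem~\ref{thm:upper} has none of these steps. The index of the transmission that carries a message is the number of clients choosing that message, so the length bound holds by the definition of $\D(\ch)$. Only decodability remains to be checked, and it reduces to $k>k-1$.

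In hindsight, the algorithm of \cite{TSK} also outputs sums of the form \eqref{eq:code}: a vertex selected when its remaining degree is $k$ can be regarded as the choice of the $k$ edges deleted with it. Such remaining degrees appear earlier as the effective degrees of \cite{SF}. The exchange argument shows that the deletions and their scheduling by degree can be dispensed with.

\section{The lower bound on $\beta(\ch)$ from nested hyperedges}
\label{sec:lower}
We now prove the converse of \cite{TSK}, which shows that Theorem~\ref{thm:upper} can be tight. We use the more general notion of nesting introduced later in \cite{TK}, restated for request-sets.

\subsection{Nested collections}
\begin{definition}
\label{def:nest}
Non-empty families $\mc{E}_1,\dots,\mc{E}_L\subseteq\mc{E}$ form a \emph{nested collection} if, for all $i<L$, $R\in\mc{E}_i$ and $v\in R$, some $R'\in\mc{E}_{i+1}$ satisfies $R'\subseteq R\setminus\{v\}$. The largest such $L$ is the \emph{nesting number} $\eta(\ch)$.
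\end{definition}

The definition in \cite{TSK} requires each $R\in\mc{E}_i$ with $i<L$ to contain two disjoint members of $\mc{E}_{i+1}$. At least one of the two avoids any given $v$, so those collections satisfy Definition~\ref{def:nest}.

\begin{theorem}[\cite{TSK,TK}]
\label{thm:lower}
For every PICOD hypergraph $\ch$, we have $\beta(\ch)\geq\eta(\ch)$.
\end{theorem}

In Example~\ref{ex:tree}, the edges of sizes $4$, $2$ and $1$ form a nested collection with $L=3$, so the scheme given there is optimal.

\subsection{Proving Theorem~\ref{thm:lower} by counting codewords}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a scheme of length $\ell$ over $\mathbb{F}_q$ and a nested collection with $L=\eta(\ch)$. Starting from any $R_1\in\mc{E}_1$, pick $R_{i+1}\in\mc{E}_{i+1}$ with $R_{i+1}\subseteq R_i\setminus\{d(R_i)\}$ for each $i<L$. The indices $d_i=d(R_i)$ are then distinct, and $d_j\in R_i$ whenever $j\geq i$.

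Take two different message vectors that vanish outside $\{d_1,\dots,d_L\}$, and let $i$ be least such that they differ at $d_i$. They agree outside $R_i$. Client $R_i$ thus has the same side-information in both cases but must output different values, so the two vectors have different encodings. There are $q^L$ such vectors, whence $q^\ell\geq q^L$.
\end{proof}

\begin{remark}
This is the decoding-chain argument of \cite{LT,OVK,TSK}, with the required case of the acyclic subgraph bound \cite{NTZ} proved in place. It contains no new idea.
\end{remark}

Together, the two theorems give the tightness statement of \cite{TSK}.

\begin{corollary}
If $\eta(\ch)=\D(\ch)$, then $\beta_q(\ch)=\D(\ch)$ for every prime power $q$, and Algorithm~\ref{alg} returns an optimal scheme.
\end{corollary}

\section{Discussion}
\label{sec:discussion}
The bound $\beta_q(\ch)\leq\D(\ch)$ follows from one exchange once the decoding choices are optimized and the messages are grouped by how often they are chosen. The scheme uses only addition and subtraction, so it also works for messages in any abelian group. Empty sums in \eqref{eq:code} need not be sent, and the length is then the number of distinct positive values of $w$. It would be interesting to know whether other potential functions on decoding choices lead to shorter schemes when $\D(\ch)$ is large.

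\begin{thebibliography}{99}
\bibitem{BF}
S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp.~6192--6203, 2015.

\bibitem{BK}
Y.~Birk and T.~Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp.~2825--2830, 2006.

\bibitem{SF}
L.~Song and C.~Fragouli, ``A polynomial-time algorithm for pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~979--999, 2018.

\bibitem{LT}
T.~Liu and D.~Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, pp.~2642--2657, 2020.

\bibitem{OVK}
L.~Ong, B.~N. Vellambi, and J.~Kliewer, ``Optimal-rate characterisation for pliable index coding using absent receivers,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019, pp.~522--526.

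\bibitem{NTZ}
M.~J. Neely, A.~S. Tehrani, and Z.~Zhang, ``Dynamic index coding for wireless broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7525--7540, 2013.

\bibitem{KMK}
P.~Krishnan, R.~Mathew, and S.~Kalyanasundaram, ``Pliable index coding via conflict-free colorings of hypergraphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~6, pp.~3903--3921, 2024.

\bibitem{TSK}
Tulasi Sowjanya B., V.~Subramanian, and P.~Krishnan, ``Bounding the optimal length of pliable index coding via a hypergraph-based approach,'' in \emph{Proc. IEEE Inf. Theory Workshop (ITW)}, 2022, pp.~696--701; arXiv:2208.10389.

\bibitem{PT}
J.~Pach and G.~Tardos, ``Conflict-free colourings of graphs and hypergraphs,'' \emph{Combin. Probab. Comput.}, vol.~18, no.~5, pp.~819--834, 2009.

\bibitem{AR}
M.~Axenovich and J.~Rollin, ``Brooks type results for conflict-free colorings and $\{a,b\}$-factors in graphs,'' arXiv:1410.1219, 2014.

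\bibitem{Ros}
R.~W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' \emph{Int. J. Game Theory}, vol.~2, pp.~65--67, 1973.

\bibitem{BGP}
M.~Borowiecki, J.~Grytczuk, and M.~Pil\'sniak, ``Coloring chip configurations on graphs and digraphs,'' \emph{Inf. Process. Lett.}, vol.~112, pp.~1--4, 2012.

\bibitem{TK}
Tulasi Sowjanya B. and P.~Krishnan, ``A hypergraph based lower bound on pliable index coding based on nested side-information sets,'' arXiv:2511.01539, 2025.
\end{thebibliography}
\end{document}
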